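# The Price of Unknown Root Location in Estimating the non-Gaussian Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A possibly non-fundamental structural model can be identified statistically when enough of its shocks are non-Gaussian. We determine how much data it takes to verify this condition. Let $T$ be the sample size, $m$ the length of the impulse responses and $\Delta$ the size of the cumulants to be detected. For statistics built from sample moments, the threshold for finding more than $r$ skewed shocks is $T\Delta^2\approx m^{3/2-1/(2r+2)}$. For leptokurtic shocks it is $T\Delta^2\approx m^{2-1/(r+1)}$. An explicit sequential test attains these thresholds, with finite-sample level control for any location of the roots on either side of the unit circle. No low-degree polynomial statistic improves any of the exponents. Without computational constraints, $T\Delta^2\approx m$ suffices for every $r$, up to logarithms. This is also necessary for kurtosis, and for skewness when $m\le\sqrt T$.

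## 1. Introduction

Measuring the effect of an economic shock requires separating it from the other shocks that move the data. Statistical identification does this through independence and non-Gaussianity. A causal structural VAR is identified if at most one shock is Gaussian (Comon, 1994; Lanne et al., 2017). If every shock is non-Gaussian, the location of the roots of the lag polynomials is identified as well (Chan et al., 2006; Gouriéroux et al., 2020; Velasco, 2020). The number of non-Gaussian shocks, called the non-Gaussian dimension, therefore decides whether these results apply.

Several procedures assess this number in static or fundamental models (Nordhausen et al., 2017; Maxand, 2020; Guay, 2021; Junare, 2026). Under unknown root location, the reduced-form errors are an all-pass filter of the shocks (Lippi and Reichlin, 1994), and their contemporaneous cumulants can give the wrong count. Cabello (2022) showed that the count is still the rank of a matrix of higher-order spectra, and proposed a sequential bootstrap test. That test has a nonparametric rate, and the validity of its bootstrap is left unproved. In its simulations, power falls at the later steps of the sequence.

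This leaves open what robustness to root location has to cost. The question matters because higher moments may carry little information in samples of realistic size (Montiel Olea et al., 2022). We answer it by letting the length $m$ of the impulse responses and the size $\Delta$ of the cumulants vary with $T$. For cumulants of order $k\in\{3,4\}$, we show that moment statistics can detect more than $r$ non-Gaussian shocks at the threshold

$$
T\Delta^2\approx m^{\gamma_k(r)},\qquad \gamma_k(r)=1+\frac{k-2}{2}\cdot\frac{r}{r+1}. \tag{1.1}
$$

| Exponent of $m$ | $r=0$ | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ |
|---|---|---|---|---|---|
| Skewness, polynomial statistics | $1$ | $5/4$ | $4/3$ | $11/8$ | $3/2$ |
| Kurtosis, polynomial statistics | $1$ | $3/2$ | $5/3$ | $7/4$ | $2$ |
| Unrestricted tests | $1$ | $1$ | $1$ | $1$ | $1$ |

Propositions 4.1 and 5.1 give the upper and lower bounds in (1.1), and together form our main result. Propositions 4.2 and 5.2 give the last row, where the lower bound for skewness assumes $m\le\sqrt T$. Thus moments are optimal for rejecting joint Gaussianity, and each further step of the sequence costs them an additional power of $m$.

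The closest quantitative results concern independent observations in high dimension. Gaps between statistical and computational limits are known for independent component analysis (Auddy and Yuan, 2023) and for detecting a hidden non-Gaussian direction (Székely et al., 2024; Tang et al., 2026). For counting communities in a network, the low-degree threshold does not depend on the fixed counts being compared (Rush et al., 2022; Skeja et al., 2026). Here every count has its own exponent. We know of no earlier thresholds of this kind for the non-Gaussian dimension of a time series.

Our lower bound starts from an inequality of Schramm and Wein (2022) and Rush et al. (2022). Matching low-order invariants is a familiar device in orbit recovery (Perry et al., 2019), and Kunisky et al. (2024) use related graph expansions for tensors. At $r=0$, our statistics are relatives of the bispectral test of Hinich (1982) and the kurtosis estimator of Grenander and Rosenblatt (1957).

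Section 2 states the model. Section 3 relates the strength of the shocks to the higher-order spectrum. Section 4 constructs the tests, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Model and Assumptions

We observe $y_1,\dots,y_T\in\mathbb R^d$ from the structural moving average

$$
y_t=\sum_{h=0}^m\Psi_h\varepsilon_{t-h},\qquad \Psi(\lambda)=\sum_{h=0}^m\Psi_he^{-ih\lambda},\qquad 1\le m\le T. \tag{2.1}
$$

The dimension $d$ and a sufficiently large constant $K$ are fixed. The coefficients and the laws of the shocks are unknown. Corollary 4.1 covers models with an autoregressive part.

**Assumption 2.1.**

1. The vectors $\varepsilon_t\in\mathbb R^d$ are i.i.d. with independent components.
2. $E\varepsilon_{j,t}=0$, $E\varepsilon_{j,t}^2=1$ and $E\varepsilon_{j,t}^8\le K$.
3. The singular values of $\Psi(\lambda)$ lie in $[1/K,K]$ for all $\lambda$.

Part 3 is a uniform exclusion of unit roots. Any number of roots may lie inside the unit circle.

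Fix $k\in\{3,4\}$. Let $\kappa_j$ be the $k$th cumulant of the $j$th shock, and let $d_k$ be the number of non-zero $\kappa_j$. **When $k=4$ we assume $\kappa_j\ge0$**, so that $d_4$ counts leptokurtic shocks. For $0\le r<d$, the hypotheses are

$$
H_0(r):\ d_k\le r,\qquad H_1(r,\Delta):\ |\kappa_j|\ge\Delta\ \text{ for at least } r+1 \text{ shocks}.
$$

Under the null, the non-Gaussian shocks may have any strength. Put $n=r+1$ and

$$
(x_j,N)=(\kappa_j^2,\,2n)\ \text{ if }k=3,\qquad (x_j,N)=(\kappa_j,\,n)\ \text{ if }k=4.
$$

Then $\gamma:=\gamma_k(r)=k/2-1/N$. We label the shocks so that $x_1\ge\dots\ge x_d$. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $K$. Norms of tensors are Euclidean. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$.

## 3. Higher-order Spectrum and the Strength of the Shocks

The cumulant tensor $\mathbf c(h)=\operatorname{Cum}(y_{h_1},\dots,y_{h_{k-1}},y_0)$ vanishes unless all $|h_i|\le m$. Let $\psi_j$ be the $j$th column of $\Psi$. For frequencies summing to zero modulo $2\pi$, multilinearity of cumulants gives

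$$
g(\lambda_1,\dots,\lambda_k):=\sum_h\mathbf c(h)e^{-i\sum_{l<k}h_l\lambda_l}=\sum_j\kappa_j\,\psi_j(\lambda_1)\otimes\dots\otimes\psi_j(\lambda_k). \tag{3.1}
$$

Take an integer $M\ge2m+1$ and put $p=d^2M$. Let $\lambda,\mu,\mu'$ range over the multiples of $2\pi/M$ modulo $2\pi$. Let $V_\lambda$ be the $p\times d$ matrix whose $j$th column stacks $M^{-1/2}\psi_j(\mu)\otimes\psi_j(\lambda-\mu)$ over $\mu$. Since

$$
|V_\lambda u|^2=M^{-1}\sum_\mu\|\Psi(\mu)\operatorname{diag}(u)\Psi(\lambda-\mu)'\|_F^2,
$$

its singular values lie in $[K^{-2},K^2]$.

We arrange the spectrum into $M$ matrices, using each entry exactly once:

$$
\begin{aligned}
k=3:&\quad G_\lambda=M^{-1/2}\big[g(\lambda,-\mu,\mu-\lambda)\big]_\mu=\Psi(\lambda)\operatorname{diag}(\kappa)V_\lambda^*,&& X_\lambda=G_\lambda G_\lambda^*;\\
k=4:&\quad G_\lambda=M^{-1}\big[g(\mu,\lambda-\mu,-\mu',\mu'-\lambda)\big]_{\mu,\mu'}=V_\lambda\operatorname{diag}(\kappa)V_\lambda^*,&& X_\lambda=G_\lambda.
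\end{aligned}
$$

The matrix $G_\lambda$ is $d\times p$ in the first case and $p\times p$ in the second. Write $e_q(X)$ for the $q$th elementary symmetric function of the eigenvalues of $X$. The factorizations and the singular value bounds prove the following quantitative version of Cabello's rank formula.

**Proposition 3.1.** *The matrix $X_\lambda$ is positive semidefinite of rank $d_k$. Its $j$th largest eigenvalue lies in $[K^{-6}x_j,K^6x_j]$ for $j\le d$. Hence $e_q(X_\lambda)\asymp x_1\cdots x_q$ for $q\le d$.*

The average of $e_n(X_\lambda)$ over $\lambda$ is therefore a polynomial of degree $N$ in the cumulants that vanishes exactly under $H_0(r)$. We estimate this average without bias. It can be informative even when each single $X_\lambda$ is lost in noise.

## 4. Estimating the number of non-Gaussian shocks

### 4.1 Estimation of the Cumulant Spectrum

Suppose $T\ge8kNm$, and put $T_0=\lfloor T/(kN)\rfloor-3m\asymp T$. Cut from the sample $kN$ stretches of length $T_0+2m$, separated by gaps of length $m$. They are independent and identically distributed. Index each by $1-m\le t\le T_0+m$, and divide them into $N$ groups of $k$.

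Within a group we use the roots-of-unity device of Good (1975). With $\omega=e^{2\pi i/k}$, set

$$
z_t=\sum_{a=1}^k\omega^ay_t^{(a)},\qquad \hat{\mathbf c}(h)=\frac1{kT_0}\sum_{t=1}^{T_0}z_{t+h_1}\otimes\dots\otimes z_{t+h_{k-1}}\otimes z_t,\quad |h_i|\le m.
$$

Substituting $\hat{\mathbf c}$ for $\mathbf c$ gives an array $\hat G=(\hat G_\lambda)_\lambda$. The groups give independent copies $\hat G^{(1)},\dots,\hat G^{(N)}$.

**Lemma 4.1.** *We have $E\hat G=G$. For every deterministic complex array $w$, $E|\langle w,\hat G-G\rangle|^2\le\sigma^2\|w\|^2$, where $\sigma^2=CM/T$.*

*Proof.* The process $z_t$ follows (2.1) with shocks $\zeta=\sum_a\omega^a\varepsilon^{(a)}$. Their law is invariant under multiplication by $\omega$. Thus $E\zeta_j^q=0$ for $0<q<k$, and $E\zeta_j^k$ equals the $k$th cumulant $k\kappa_j$. This proves unbiasedness.

Next, $\langle w,\hat{\mathbf c}\rangle$ is a form of degree $k$ in $z$ whose coefficient tensor has norm $\|w\|/(k\sqrt{T_0})$. Rewriting it in terms of $\zeta$ multiplies this norm by at most $K^k$. After centering the pure $k$th powers, two monomials in $\zeta$ are orthogonal unless they involve the same set of variables. Each set carries a bounded number of monomials, and their second moments are bounded because $2k\le8$. The variance is therefore at most $C\|w\|^2/T$. Finally, $\hat{\mathbf c}\mapsto\hat G$ is $\sqrt M$ times an isometry. ∎

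### 4.2 Sequential Test

For $i\le n$, define

$$
\begin{aligned}
k=3:&\quad \hat X^{(i)}_\lambda=\hat G^{(i)}_\lambda\hat G^{(n+i)*}_\lambda,&&\nu=M^{3/2}/T;\\
k=4:&\quad \hat X^{(i)}_\lambda=\hat G^{(i)}_\lambda,&&\nu=M/\sqrt T.
\end{aligned}
$$

The multilinear version of $e_q$ is

$$
e_q(X^{(1)},\dots,X^{(q)})=\frac1{q!}\sum_{a_1,\dots,a_q}\ \sum_{\pi\in S_q}\operatorname{sgn}(\pi)\prod_{i=1}^qX^{(i)}_{a_ia_{\pi(i)}}. \tag{4.1}
$$

Only distinct indices $a_i$ contribute. The expression is a sum of products of traces, so it is invariant under simultaneous unitary conjugation. Put $U_0=1$ and

$$
U_q=\frac1M\sum_\lambda\operatorname{Re}\,e_q(\hat X^{(1)}_\lambda,\dots,\hat X^{(q)}_\lambda).
$$

**Lemma 4.2.** *For $q\le n$,*

$$
EU_q\asymp x_1\cdots x_q,\qquad \operatorname{sd}(U_q)\le CM^{-1/2}\prod_{j\le q}(x_j+\nu).
$$

*Proof.* The mean follows from independence and Proposition 3.1.

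For the variance, omit the real part. The statistic is then linear or conjugate-linear in each of the independent arrays it uses. Replace the errors $\hat G^{(i)}-G$, one at a time, by arrays of independent circular Gaussian entries of variance $\sigma^2$. Conditionally on the other arrays, this preserves the mean and, by Lemma 4.1, cannot decrease the second moment.

Different frequencies are now independent, so it suffices to show $E|e_q|^2\le C\prod_{j\le q}(x_j+\nu)^2$ at each frequency. By unitary invariance we may take $G_\lambda$ diagonal, with decreasing entries $s_a\ge0$.

If $k=3$, then $\sigma^2\le C\nu$ and $p\sigma^4\le C\nu^2$. Therefore

$$
E|\hat X_{ab}|^2=s_a^4\,1\{a=b\}+\sigma^2(s_a^2+s_b^2)+p\sigma^4\le C(x_a+\nu)(x_b+\nu).
$$

Expression (4.1) has boundedly many terms. Each is a product of independent entries from distinct rows and distinct columns, which gives the claim.

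If $k=4$, expand each argument of (4.1) into signal and noise. Consider a term with noise in $l$ given positions. Since the signal is diagonal, $\pi$ fixes the other positions. The term is thus a combination of at most $l!\,p^l$ orthogonal noise monomials. Its coefficients are at most $Cx_1\cdots x_{q-l}$, because the signal has rank at most $d$. Its second moment is at most $C(p\sigma^2)^l(x_1\cdots x_{q-l})^2$, and $p\sigma^2\le C\nu^2$. ∎

The noise in $U_n$ depends on the unknown strength of the shocks, which the lower-order statistics estimate. We reject $H_0(r)$ when

$$
S_r=U_n-AM^{-1/2}W>0,\qquad W=\sum_{q=0}^n\nu^{n-q}U_q. \tag{4.2}
$$

This is a polynomial of degree at most $kN$ in the observations, computable in polynomial time.

**Proposition 4.1.** *For each $\alpha\in(0,1)$ there are constants $A,M_0,C_\alpha$, depending only on $\alpha,d,K$, with the following property. Let $M=\max(2m+1,M_0)$ and $T\ge8kNm$. Under every model in $H_0(r)$, test (4.2) rejects with probability at most $\alpha$. If*

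$$
T\Delta^2\ge C_\alpha\,m^{\gamma_k(r)},
$$

*it rejects with probability at least $1-\alpha$ under every model in $H_1(r,\Delta)$.*

*Proof.* Let $\Pi=\prod_{j\le n}(x_j+\nu)$. The $x_j$ are ordered, so $\Pi\asymp\sum_q\nu^{n-q}x_1\cdots x_q$. Lemma 4.2 gives $EW\asymp\Pi$ and $\operatorname{sd}(W)\le CM^{-1/2}\Pi$. If $M_0\ge A^2$, then $\operatorname{sd}(S_r)\le CM^{-1/2}\Pi$, with $C$ independent of $A$.

Under the null, $EU_n=0$, so $ES_r\le-cAM^{-1/2}\Pi$. Under the alternative,

$$
\frac{M^{1/2}EU_n}{\Pi}\ge cM^{1/2}\Big(\frac{x_n}{x_n+\nu}\Big)^n\ge c\min\Big\{M^{1/2},\ \Big(\frac{T\Delta^2}{M^\gamma}\Big)^{N/2}\Big\}.
$$

Given $A$, large $M_0$ and then large $C_\alpha$ ensure $ES_r\ge AM^{-1/2}\Pi$. For large $A$, Chebyshev's inequality gives $|S_r-ES_r|\le|ES_r|/2$ with probability at least $1-\alpha$ in both cases. ∎

Let $\hat d_k$ be the first $r$ that is not rejected, or $d$ if all are rejected. Then $P(\hat d_k>d_k)\le\alpha$. If the non-zero cumulants meet the condition of Proposition 4.1 at $r=d_k-1$, then $P(\hat d_k\ne d_k)\le(d+1)\alpha$. For bounded $m$, the procedure detects cumulants of order $T^{-1/2}$.

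**Corollary 4.1.** *Let $\Phi(L)y_t=\Theta(L)B\varepsilon_t$ be a fixed stationary SVARMA model, with $B$ invertible and $\det\Phi(z)\det\Theta(z)\neq0$ for $|z|=1$. Let the shocks be as in Section 2, with laws that may depend on $T$. Take $m=2\lceil\log^2T\rceil$ and $K$ large enough. Then the two conclusions of Proposition 4.1 hold up to $o(1)$, the second whenever $\Delta\ge T^{-1/2}\log^2T$.*

*Proof.* The two-sided moving-average coefficients decay geometrically. Truncating them at $\pm m/2$ and redating the shocks gives a model (2.1) whose sample differs negligibly in probability from the actual one. The statistic $S_r$ has bounded degree and polynomially bounded coefficients, so it also changes negligibly. The preceding proof leaves a margin of at least $cM^{-1/2}\nu^n$. Finally, $\gamma<2$. ∎

### 4.3 A Test without Computational Constraints

A search over filters removes the dependence of the exponent on $r$. The construction adapts the robust minimum-distance approach of Auddy and Yuan (2023).

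**Proposition 4.2.** *Suppose also that $Ee^{|\varepsilon_{j,t}|/K}\le2$. If $T\Delta^2\ge m\log^{33}T$, there is a test of $H_0(r)$ against $H_1(r,\Delta)$ whose two error probabilities tend to zero uniformly as $T\to\infty$.*

*Proof.* Put $\ell=\log^2T$, $H=\lceil m\ell\rceil$ and $\eta=\ell^7\sqrt{m/T}$. Since $\Delta$ is bounded, $H=o(T)$. Also $\eta\ell=o(\Delta)$. Let $\mathcal W$ be the set of filters $w=(w_h)_{|h|\le2H}$, $w_h\in\mathbb R^d$, with $\sup_\lambda|w(\lambda)|\le1$. Let $\kappa_P(w)$ be the $k$th cumulant of $w(L)'y_t$ under model $P$.

*Step 1: uniform estimation.* For $q=2,3,4$, let $\phi_q$ be smooth, compactly supported and equal to $x^q$ on $[-1,1]$. Estimate the $q$th moment of $w(L)'y_t$ by $F/(T-4H)$, where

$$
F=\sum_{2H<t\le T-2H}\ell^q\phi_q\big(w(L)'y_t/\ell\big).
$$

The variables $w(L)'y_t$ have uniformly exponential tails, so the bias is negligible. Condition on all the $O(T)$ relevant shocks lying in $[-\ell,\ell]$. This preserves independence and changes probabilities and $EF$ negligibly.

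As a function of the shocks, $F$ has gradient at most $C\ell^4\sqrt T$ and Hessian of operator norm at most $C\ell^4$. Adding and subtracting $C\ell^4|\varepsilon|^2$ writes it as a difference of convex $C\ell^5\sqrt T$-Lipschitz functions on the cube. A convex $\Lambda$-Lipschitz function of independent variables in $[-\ell,\ell]$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/(\ell\Lambda)^2}$ (Talagrand, 1996).

Apply this on a $1/T$-net of $\mathcal W$, of size at most $(3T)^{d(4H+1)}$. Moving to the net changes the sample and population moments by $O(\ell^5/T)$. The resulting cumulant estimates satisfy $\sup_{\mathcal W}|\hat\kappa-\kappa_P|\le\eta$ with probability tending to one.

Reject if no null model fits $\hat\kappa$ within $\eta$. The size tends to zero. It remains to show that if $P$ is in $H_1(r,\Delta)$ and $\sup_{\mathcal W}|\kappa_P-\kappa_{\tilde P}|\le2\eta$, then $\tilde P$ has at least $r+1$ non-zero cumulants.

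*Step 2: separation.* By polarization, joint cumulants of $k$ filters from $\mathcal W$ differ by at most $C\eta$ between the two models. Bernstein's inequality gives $\|\Psi(\lambda+iu)-\Psi(\lambda)\|\le K(e^{m|u|}-1)$. Hence $\Psi^{-1}$, $\tilde\Psi^{-1}$ and $R=\tilde\Psi^{-1}\Psi$ are bounded and analytic on a strip of width $c/m$. Their coefficients are $O(e^{-c|h|/m})$, so the filters below can be truncated at $2H$ with negligible error.

Fix $j$ with $|\kappa_j|\ge\Delta$, and let $u=(\Psi^{-1}(L)y)_{j,0}$. For $a=(t,i)$ with $|t|\le H$, let $f_a=(\tilde\Psi^{-1}(L)y)_{i,t}$ and $\rho_a=(R_t)_{ij}$. Under $\tilde P$ the $f_a$ are distinct shocks. Under $P$, $u$ is a shock and enters $f_a$ with coefficient $\rho_a$.

Order the indices $a$ lexicographically and split them into an initial segment $I$ and its complement $J$. The filters $f_I=\sum_I\rho_af_a$ and $f_J=\sum_J\rho_af_a$ have transfer functions of size $O(\log T)$, by the bound on partial Fourier sums of a bounded function. The cumulant $\operatorname{Cum}(u,\dots,u,f_I,f_J)$ vanishes under $\tilde P$, since no shock enters both $f_I$ and $f_J$. Its value under $P$ gives

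$$
|\kappa_j|\sum_I\rho_a^2\sum_J\rho_a^2\le C\eta\ell=o(\Delta).
$$

This holds for every split, and $\sum_a\rho_a^2\ge K^{-4}-o(1)$. Splitting just before and just after a median index shows that all but $o(1)$ of this mass sits on one index $a=(t_j,i_j)$.

Now $\operatorname{Cum}(u,f_a,\dots,f_a)$ equals $\kappa_j\rho_a^{k-1}$ under $P$ and is a multiple of $\tilde\kappa_{i_j}$ under $\tilde P$. Thus $\tilde\kappa_{i_j}\ne0$. Finally, $j\mapsto i_j$ is injective. Indeed, any two columns of $R(\lambda)$ have a combination with unit coefficient vector that vanishes in a given row. Their squared mass outside that row is therefore at least $K^{-4}$ at every $\lambda$. ∎

## 5. Lower Bounds

### 5.1 A Random All-Pass Filter

Fix a smooth function $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Given real orthogonal matrices $Q_0,\dots,Q_b$, define

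$$
\delta\big(\pi(l+x)/b\big)=\exp\{\chi(x)\operatorname{Log}(Q_{l+1}Q_l^{-1})\}\,Q_l,\qquad 0\le x\le1,\quad 0\le l<b,
$$

and $\delta(-\lambda)=\overline{\delta(\lambda)}$. Here Log is the skew-Hermitian logarithm with arguments in $(-\pi,\pi]$.

The function $\delta$ is smooth, periodic and unitary, with real Fourier coefficients. Its $j$th derivative is bounded by $C(Cb)^j(j!)^2$. Integrating by parts about $c\sqrt{|h|/b}$ times gives

$$
\|\delta_h\|\le Ce^{-c\sqrt{|h|/b}}. \tag{5.1}
$$

If $b\le m/\log^3T$, truncation at $|h|\le m/2$ has negligible error. After redating the shocks, the truncated filter has the form (2.1) and satisfies Assumption 2.1(3).

We draw the $Q_l$ independently and uniformly from the signed permutation matrices. Given finitely many frequencies in $[-\pi,\pi]$, link two of them if their absolute values differ by at most $2\pi/b$. Call the connected classes *clusters*. Different clusters use disjoint sets of the $Q_l$. This has two consequences:

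- **(a)** The values of $\delta$ on different clusters are independent.
- **(b)** Their joint law is unchanged if, on any one cluster, $\delta$ is multiplied on the right by a fixed signed permutation.

### 5.2 Polynomial Statistics

**Proposition 5.1.** *Fix $\epsilon\in(0,1)$. There are $\Delta_0,\rho>0$ such that the following holds as $T\to\infty$. Suppose*

$$
T^\epsilon\le m\le T,\qquad \Delta\le\Delta_0,\qquad T\Delta^2\le m^{(1-\epsilon)\gamma_k(r)}.
$$

*Then there are mixtures $\bar P_0$ of models in $H_0(r)$ and $\bar P_1$ of models in $H_1(r,\Delta)$, all with $|\kappa_j|\le C\Delta$, for which*

$$
\sup_S\frac{|\bar E_1S-\bar E_0S|}{\operatorname{sd}_{\bar P_0}(S)}\to0. \tag{5.2}
$$

*The supremum is over all non-constant polynomials in the sample of degree at most $m^\rho$. Under $\bar P_0$, exactly $d-r$ shocks are Gaussian.*

The exponent is sharp. If $m\to\infty$ and $T\Delta^2/m^\gamma\to\infty$, Lemma 4.2 shows that $S=U_n$ makes the ratio in (5.2) diverge for any such mixtures.

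*Proof.* Put $D=\lfloor m^\rho\rfloor$, $b=\lfloor m^{1-4\rho}\rfloor$ and $\beta=2\pi D^2/b\asymp m^{-1+6\rho}$.

*Step 1: reduction to cumulants.* Let $Y_0,Y_1$ be random vectors with all moments finite. Suppose $Y_0=X+Z/2$, with $Z$ standard Gaussian and independent of $X$. Let $\mathcal K_q$ be the $q$th cumulant tensor of $Y_1$ minus that of $Y_0$.

The ratio of their formal moment generating functions is $\sum_q\langle R_q,s^{\otimes q}\rangle/q!$. Here $R_q=\sum_\pi\bigotimes_{I\in\pi}\mathcal K_{|I|}$, summed over partitions of $\{1,\dots,q\}$. For a polynomial $S$ of degree at most $D$, it follows that

$$
ES(Y_1)-ES(Y_0)=\sum_{q=1}^D\frac1{q!}\langle R_q,E\nabla^qS(Y_0)\rangle.
$$

The Hermite expansion in $Z$ and Jensen's inequality give $\operatorname{Var}S(Y_0)\ge\sum_{q\ge1}4^{-q}\|E\nabla^qS(Y_0)\|^2/q!$. By Cauchy–Schwarz, the squared ratio in (5.2) is at most $\sum_{q=1}^D4^q\|R_q\|^2/q!$. This is a form of Proposition 2.1 of Rush et al. (2022).

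There are at most $q^q$ partitions. It therefore suffices to prove

$$
\|\mathcal K_q\|\le(CD)^{Cq}m^{-\epsilon'q},\qquad q\le D, \tag{5.3}
$$

with $C$ and $\epsilon'>0$ independent of all small $\rho$.

*Step 2: the two mixtures.* Let $f(t)=t(t-1)\cdots(t-r)$. For a small $\eta$ with the sign of $f'(0)$, the polynomial $f-\eta$ has $r+1$ positive roots. By Newton's identities, the roots of $f$ and of $f-\eta$ have the same power sums of orders $1,\dots,r$.

Pad both lists with zeros to length $d$. Rescale them by a common factor so that the smallest positive entry of the second is $\Delta^2$ if $k=3$ and $\Delta$ if $k=4$. Call the results $x^{(0)},x^{(1)}$, and let $\kappa^{(0)},\kappa^{(1)}$ be the corresponding non-negative cumulants.

To realize a cumulant $\kappa$, let $\varphi$ be the normal density and $\mathrm{He}_q$ the Hermite polynomials. Choose a bounded function $h$ with $\int h\,\mathrm{He}_q\,\varphi=1\{q=k\}$ for $0\le q\le k+1$. Take the shock $(Z+\xi)/\sqrt2$, where $Z$ is standard normal and $\xi$ is independent with density $(1+2^{k/2}\kappa h)\varphi$. This is a density if $\Delta_0$ is small.

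The moment generating function of the shock is $e^{s^2/2}(1+\kappa u(s))$, with $u$ entire and $u(s)=s^k/k!+O(s^{k+2})$. So the $k$th cumulant is $\kappa$, and the other cumulants of orders $3,\dots,k+1$ vanish. By Cauchy's estimate, the cumulant of order $q\ge3$ is at most $C\Delta\,q!$ in absolute value.

When $k=3$, the entrywise powers $(\kappa^{(i)})^a$, for odd $a\le r$, have the same Gram matrix for $i=0$ and $i=1$. Hence there are orthogonal matrices $\Omega_0,\Omega_1$ with

$$
\Omega_0(\kappa^{(0)})^a=\Omega_1(\kappa^{(1)})^a\qquad\text{for odd }a\le r. \tag{5.4}
$$

When $k=4$, let both be the identity.

Under $\bar P_i$, use these shocks and the truncated filter of Section 5.1, but set $Q_l=\Omega_i$ for $l\le2D^2$. Thus $\delta(\lambda)=\Omega_i$ for $|\lambda|\le\beta$. Call a cluster *low* if it contains a frequency with $|\lambda|\le\beta+\pi/b$. Property (a) still holds, and (b) holds for clusters that are not low. Given the filter, the Gaussian part of the sample has covariance at least $I/4$, so Step 1 applies.

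By (5.1), truncation changes each cumulant tensor of order at most $D$ by at most $T^{CD}e^{-cm^{2\rho}}=o(m^{-D})$. We may therefore prove (5.3) for the untruncated filters.

*Step 3: passage to frequencies.* Given $\delta$, the sample has mean zero and identity covariance. Thus $\mathcal K_1=\mathcal K_2=0$.

For $q\ge3$, a cumulant of the mixture is the sum, over partitions of its $q$ arguments, of the joint cumulants of the conditional cumulants of the blocks (Brillinger, 1969). Blocks of size one or two are non-random and contribute nothing. Only blocks of size $k$ or at least $k+2$ remain.

Fix a partition with blocks $I_1,\dots,I_v$. Attach a frequency $\lambda_a$ to each argument. Let $\mathbb T$ be the torus on which the frequencies of each block sum to zero, with its uniform probability measure. Let $g_I$ be the conditional spectrum (3.1) of order $|I|$ at the frequencies of block $I$. Put $\Gamma_i=\operatorname{Cum}(g_{I_1},\dots,g_{I_v})$, taken over the filter under hypothesis $i$.

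The conditional cumulants are invariant under a time shift of each block. By Parseval's identity, the contribution of this partition to $\mathcal K_q$ has squared norm at most

$$
T^v\int_{\mathbb T}\|\Gamma_1-\Gamma_0\|^2\le(Cq)^{Cq}(T\Delta^2)^v\operatorname{meas}\{\Gamma_1\ne\Gamma_0\}. \tag{5.5}
$$

*Step 4: the support of $\Gamma_i$.* Fix a point at which $\Gamma_i\ne0$. Call the arguments in low clusters *low*. They satisfy $|\lambda_a|\le2\beta$. Every other cluster has even size, since by (b) we may reverse the sign of $\delta$ on it.

Pair the arguments within each of these other clusters. The pairs are the edges of a multigraph whose vertices are the blocks. Choose a pairing with the fewest connected components.

To an edge $\{a,a'\}$ attach the linear form $\lambda_a\pm\lambda_{a'}$, with the sign chosen so that its modulus is at most $2\pi D/b$. To a low argument attach the form $\lambda_a$. Every argument occurs in exactly one form.

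An integer combination of the forms vanishes identically on $\mathbb T$ only if it equals $\sum_Is_I\sum_{a\in I}\lambda_a$ for integers $s_I$. Along an edge, $|s_I|$ cannot change. Hence a non-trivial relation within a component involves all its forms, with coefficients that can be taken to be $\pm1$. Deleting one form leaves an independent family.

A component with $q'$ arguments, $e$ of them low, has $(q'+e)/2$ forms. It thus has at least $q'/2$ independent forms, unless it has a relation and $e\le1$. Call it *exceptional* in that case. We claim that an exceptional component is the whole graph.

- If it has a low argument, the relation expresses that frequency as a signed sum of at most $D$ edge forms, modulo $2\pi$. So $|\lambda_a|\le\beta$, and $\delta(\lambda_a)$ is non-random.
- It has no bridge. Otherwise, sum the relation over a side of the bridge that contains no low argument. This gives $|\lambda_a|\le\beta$ for an end of the bridge, although paired arguments are not low.
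- It shares no paired cluster with another component. Otherwise, exchange partners between one edge of each component in that cluster. Since its own edge is not a bridge, this merges the two components, contradicting minimality.

By (a), the spectra of its blocks are then independent of those of all other blocks. A joint cumulant of two independent groups vanishes, which proves the claim.

The supports of $\Gamma_0$ and $\Gamma_1$ are therefore covered by three sets:

- $\mathcal R_0$, where the graph is exceptional and no argument is low;
- $\mathcal R_1$, where the graph is exceptional and exactly one argument is low, with $|\lambda_a|\le\beta$;
- $\mathcal R_2$, where no component is exceptional.

On $\mathcal R_e$, at least $\omega_e=q/2-1+e/2$ independent forms have modulus at most $2\beta$. Linearly independent characters of a torus are independent uniform variables. There are at most $(Cq)^q$ possible systems of forms, so

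$$
\operatorname{meas}(\mathcal R_e)\le(Cq)^q\beta^{\omega_e}. \tag{5.6}
$$

*Step 5: cancellation.* We show that $\Gamma_0=\Gamma_1$ on $\mathcal R_e$ whenever $\omega_e<v\gamma$. This inequality reads

$$
\frac{q-kv}2+\frac vN+\frac e2<1.
$$

It forces all blocks to have size $k$. It also forces either $e=0$ and $v<N$, or $e=1$ and $v<N/2$.

In the first case, $\Gamma_0$ and $\Gamma_1$ are the same homogeneous polynomial of degree $v$, evaluated at $\kappa^{(0)}$ and $\kappa^{(1)}$. Apply (b) to all clusters at once. The polynomial is invariant under permutations of $\kappa$, and under sign changes when $k=3$. It is therefore a symmetric polynomial of degree at most $r$ in $x$. The matched power sums give $\Gamma_0=\Gamma_1$.

In the second case $q$ is odd, so $k=3$ and $v\le r$. Separating the low argument gives

$$
\Gamma_i=\sum_j\Omega_i\mathbf e_j\otimes F_j(\kappa^{(i)}),
$$

where the $\mathbf e_j$ are coordinate vectors and $F$ is a homogeneous polynomial map of degree $v$ that does not depend on $i$. By (b), $F$ commutes with signed permutations. Thus $F_j$ is odd in $\kappa_j$, and even and symmetric in the other entries. Expressing the power sums of those entries through the full power sums gives

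$$
F_j(\kappa)=\sum_{a\le v,\ a\text{ odd}}\kappa_j^a\,s_a(x),
$$

with $s_a$ symmetric of degree at most $r$. Now (5.4) gives $\Gamma_0=\Gamma_1$.

*Step 6: conclusion.* For small $\rho$ and large $T$, we have $T\Delta^2\le\beta^{-(1-\epsilon/2)\gamma}$. On the sets that remain, $\omega_e\ge v\gamma$ and $\omega_e\ge q/6$. Hence

$$
(T\Delta^2)^v\beta^{\omega_e}\le\beta^{\epsilon\omega_e/2}\le\beta^{\epsilon q/12}.
$$

Combining this with (5.5) and (5.6), and summing over partitions, proves (5.3). ∎

### 5.3 Arbitrary Tests

The last bound needs an inequality for a randomly scaled determinant.

**Lemma 5.1.** *Let $J$ be a real symmetric matrix with zero diagonal and operator norm at most one. Let $\tau$ be diagonal, with independent entries uniform on $[-a,a]$. If $a$ is below an absolute constant, then*

$$
E\det(I-\tau J)^{-1/2}\le\exp\Big(Ca^4\sum_{ij}J_{ij}^4\Big).
$$

*Proof.* For convex $\Upsilon$ and independent standard Gaussian vectors $Z,Z'$, the Maurey–Pisier inequality (Pisier, 1986) states that $E\Upsilon(f(Z)-Ef)\le E\Upsilon(\tfrac\pi2\langle\nabla f(Z),Z'\rangle)$. Each $\tau_u$ is a $Ca$-Lipschitz function of a normal variable. So for smooth $f(\tau)$,

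$$
E|f-Ef|^s\le Ca^sE|\nabla f|^s\quad(s=2,4),\qquad Ee^{f-Ef}\le Ee^{C_0a^2|\nabla f|^2}. \tag{5.7}
$$

Integration by parts gives $E[\tau_uf]=E[w_u\partial_uf]$, where $w_u=(a^2-\tau_u^2)/2$.

Put $\Phi=-\frac12\log\det(I-\tau J)$ and $R=J(I-\tau J)^{-1}$. Then $R$ is symmetric with operator norm at most $2$. Moreover $\partial_u\Phi=R_{uu}/2$ and $\partial_uR_{ij}=R_{iu}R_{uj}$. From $R=J+J\tau R$ we obtain

$$
ER-J=E\big[J\operatorname{diag}(w_uR_{uu})R\big]. \tag{5.8}
$$

Let $\|\cdot\|_4$ be the entrywise $\ell^4$ norm, and put $\theta^4=E\|R\|_4^4$. The entrywise square $R\circ R$ has operator norm at most $4$. By (5.7),

$$
E\|R-ER\|_4^4\le Ca^4E\|(R\circ R)^2\|_F^2\le Ca^4\theta^4.
$$

The Schatten 4-norm dominates $\|\cdot\|_4$, so (5.8) gives $\|ER-J\|_4\le a^2\theta$. Hence $\theta\le2\|J\|_4$ for small $a$.

Next let $\vartheta^2=E\sum_uR_{uu}^2$. By (5.7), $\sum_u\operatorname{Var}R_{uu}\le Ca^2\theta^4$. By (5.8) and the zero diagonal of $J$, $\sum_u(ER_{uu})^2\le a^4\vartheta^2$. Hence $\vartheta^2\le Ca^2\|J\|_4^4$.

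Apply this with $ta$ in place of $a$. Integration by parts gives $\frac d{dt}E\Phi(t\tau)\le Ct^3a^4\|J\|_4^4$, so $E\Phi\le Ca^4\|J\|_4^4$.

Finally, let $f=C_0a^2|\nabla\Phi|^2$. The Hessian of $\Phi$ is $(R\circ R)/2$, so $|\nabla f|^2\le Ca^2f$. By (5.7), $Ee^{f-Ef}\le Ee^{Ca^4f}\le(Ee^f)^{1/2}$. Therefore

$$
Ee^{\Phi-E\Phi}\le Ee^f\le e^{2Ef}\le e^{Ca^4\|J\|_4^4}.\qquad∎
$$

**Proposition 5.2.** *Fix $\epsilon>0$. Suppose $T^\epsilon\le m\le T$ and $T\Delta^2\le m/\log^5T$. If $k=3$, suppose also $m\le\sqrt T$. Then, for every test of $H_0(r)$ against $H_1(r,\Delta)$, the two worst-case error probabilities sum to at least $1-o(1)$. This remains true under the tail condition of Proposition 4.2.*

*Proof.* Let $d-1$ series be directly observed shocks with the same laws under both hypotheses. Give $r$ of them cumulant $\Delta$ and make the others Gaussian. Only the remaining series is informative. Under the null it is Gaussian white noise. Under the alternative it is $\delta(L)\varepsilon_t$, with the scalar filter of Section 5.1 and $b=\lfloor m/\log^3T\rfloor$.

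With independent standard normal $\xi_s,Z_s$, the shocks are

$$
\begin{aligned}
k=4:&\quad\varepsilon_s=\sqrt{1+\tau_s}\,Z_s,&&\tau_s\text{ i.i.d. uniform on }[-a,a];\\
k=3:&\quad\varepsilon_s=(\xi_s+\sqrt{1+\tau_s}\,Z_s)/\sqrt2,&&\tau_s=a\sin\xi_s.
\end{aligned}
$$

Their $k$th cumulants are $a^2$ and $3a/\sqrt{8e}$, respectively. We set them equal to $\Delta$, which tends to zero. Given $\delta,\xi,\tau$, the sample is Gaussian with covariance at least $I/4$. Truncating $\delta$ therefore changes its law negligibly in total variation, and we use the untruncated filter.

Let $\mathcal L$ be the likelihood ratio of the alternative mixture. It suffices to show $E_0\mathcal L^2\le1+o(1)$. Write $A=(\delta_{t-s})_{1\le t\le T,\,s\in\mathbb Z}$, so that $AA'=I$. Let $\tilde A$ be an independent copy and put $B=A'\tilde A$. Then $B$ is a contraction with $\sum B_{ss'}^2=T$.

*Step 1: the overlap is small.* Given $\tilde A$, each $B_{ss'}$ is the integral of $\delta$ against a function of $L^2$ norm at most one. Split the integral into the $b$ cells of $|\lambda|$. The contributions are centered, and their squared bounds sum to at most $C/b$. They are independent over even cells and over odd cells. Hoeffding's inequality gives $Ee^{cbB_{ss'}^2}\le2$.

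If $s$ or $s'$ is outside $[-T,2T]$, then $B_{ss'}^2\le1/b$ by (5.1). Hence $E\exp(cb\max B_{ss'}^2)\le CT^2$. Since $\sum B_{ss'}^4\le T\max B_{ss'}^2$, Jensen's inequality gives, for any fixed $C_1$,

$$
E\exp\Big(C_1\Delta^2\sum B_{ss'}^4\Big)\le(CT^2)^{C_1T\Delta^2/(cb)}\to1. \tag{5.9}
$$

*Step 2: kurtosis.* The likelihood ratios of $N(0,I+H)$ and $N(0,I+\tilde H)$ against $N(0,I)$ have inner product $\det(I-H\tilde H)^{-1/2}$. Take $H=A\tau A'$ and $\tilde H=\tilde A\tilde\tau\tilde A'$. Apply Lemma 5.1 to

$$
J=\begin{pmatrix}0&B\\B'&0\end{pmatrix},
$$

first for finitely many dates and then by dominated convergence. Since $a^4=\Delta^2$, (5.9) finishes the proof for $k=4$.

*Step 3: skewness.* Reveal also $A\xi$, which can only help the test. Under the null, write the noise in the same way with $\tau=0$. The revealed vector is standard Gaussian under both hypotheses, whatever the filter. The same formula then gives $E_0\mathcal L^2=E\det(I-H\tilde H)^{-1/2}$, where now $\xi$ and $\tilde\xi$ are jointly Gaussian with cross-covariance $B$.

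The logarithm of the integrand is

$$
\tfrac12\sum B_{ss'}^2\tau_s\tilde\tau_{s'}+O(Ta^4).
$$

The sum is a $Ca^2\sqrt T$-Lipschitz function of $(\xi,\tilde\xi)$. Given the filters, its mean is $a^2e^{-1}\sum B_{ss'}^2\sinh B_{ss'}$. Also $Ta^4\to0$, because $m\le\sqrt T$. Gaussian concentration gives

$$
E_0\mathcal L^2\le(1+o(1))\,E\exp\Big(\frac{a^2}{2e}\sum B_{ss'}^3+a^2\sum B_{ss'}^4\Big).
$$

By (5.9) and Cauchy–Schwarz, it remains to bound the exponential moment of the cubic term.

Let $A_s$ be the columns of $A$. Then $E(\sum B_{ss'}^3)^v=\|E(\sum_sA_s^{\otimes3})^{\otimes v}\|^2$. By Parseval's identity and (b), this is at most $T^v$ times the probability that $v$ independent zero-sum triples of frequencies have only even clusters.

On that event, pair consecutive frequencies in each cluster. Every component of the resulting graph has at least two vertices. As in Step 4 of Proposition 5.1, at least $3v/2-v/2=v$ edge forms are independent, and each has modulus at most $2\pi/b$. There are at most $(Cv)^v$ choices of $v$ disjoint signed pairs. Thus

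$$
0\le E\Big(\sum B_{ss'}^3\Big)^v\le(CTv/b)^v.
$$

Since $Ta^2/b\to0$, summing the exponential series gives $E\exp(a^2e^{-1}\sum B_{ss'}^3)\to1$. ∎

All processes used in this section are white noise up to a negligible error. A fundamental white noise is a static mixture of the shocks, for which Proposition 4.1 needs only $T\Delta^2\ge C_\alpha$. The powers of $m$ in these bounds are therefore due to the unknown root location alone.

## 6. Conclusion and Final Remarks

The non-Gaussian dimension can be estimated with finite-sample error control without locating the roots or fitting a reduced form. The cost of this robustness depends on how many shocks must be found. For moment statistics, verifying that all $d$ shocks are skewed has threshold $T\Delta^2\approx m^{3/2-1/(2d)}$. Verifying that all are leptokurtic has threshold $T\Delta^2\approx m^{2-1/d}$. For $d\ge2$, an exhaustive search succeeds with polynomially less data.

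Proposition 5.1 bounds the standardized mean difference of polynomial statistics. Such bounds are commonly read as evidence of computational hardness, but they do not cover every efficient algorithm. We have not determined the sharp exponent for fourth cumulants of mixed sign, nor proved Proposition 5.2 for skewness when $m>\sqrt T$. The critical constant in (4.2) comes from Chebyshev's inequality and would need sharper calibration for empirical use.
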